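\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{The exact size of the score test in misspecified\\ continuous updating GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak identification robust score (KLM) test over-rejects when the moment conditions are misspecified and the hypothesis concerns the minimizer of the population continuous updating objective function. For linear moment conditions, we determine by how much. With $m$ parameters and homoskedasticity, the least favorable limiting distribution of the KLM statistic, over all amounts of local misspecification and all identification strengths, is $2\chi^2(m)$. For $m=1$ a nominal 5\% test thus has size 16.6\%, while the Anderson-Rubin and conditional likelihood ratio tests have size one. For $m=1$ and any positive definite covariance matrix, the least favorable distribution is $(1+\kappa)\chi^2(1)$, where $\kappa$ is consistently estimable. The supremum of $\kappa$ over heteroskedastic instrumental variables regressions with $k$ instruments is $2\lfloor k/2\rfloor$. Under clustering it is infinite. The results for general covariance matrices rest on a necessary and sufficient condition for a global minimum of the continuous updating objective function.
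\end{abstract}

\section{Introduction}

Tests that remain valid under weak identification are by now routinely reported for models estimated by the generalized method of moments (GMM). The best known are the Anderson-Rubin (AR) test, see Anderson and Rubin (1949) and Stock and Wright (2000), the score or KLM test of Kleibergen (2002, 2005), and the conditional likelihood ratio (LR) test of Moreira (2003). All three presume that the moment conditions hold at some parameter value. Kleibergen and Zhan (2025), henceforth KZ, drop this presumption and test hypotheses on the pseudo-true value, which minimizes the population continuous updating objective function.\footnote{Numbered results and figures of KZ refer to the working paper version, arXiv:2105.08345.} Their simulations show that the three tests then over-reject, and they propose the double robust Lagrange multiplier (DRLM) test as a replacement.

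It is natural to expect that these distortions become arbitrarily severe when the misspecification is left unrestricted. Results for other targets point that way. Guggenberger (2012) derives the size of the three tests for the true parameter value when instruments locally violate exogeneity. It increases with the permitted violation, and the AR test is the least distorted. Vestre (2026) shows that all three have size one as tests on the two stage least squares estimand under treatment effect heterogeneity; he and Ding and Yap (2026) construct valid tests for that estimand. The continuous updating pseudo-true value is, however, a special target. KZ observe that in the homoskedastic model with one parameter, a stationary point is the minimizer only if the misspecification at that point does not exceed the identification strength. The null hypothesis therefore limits the misspecification by itself. To our knowledge, neither the form of this limit under general covariance matrices nor its effect on the size of the existing tests has been determined.

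In this paper we ask how often the KLM test can reject a value that really is the minimizer. For linear moment conditions we obtain three answers.

First, under homoskedasticity, misspecification can at worst double the KLM statistic in distribution. This holds for any number of moments and parameters, and the factor two is sharp. The AR and conditional LR tests have size one in the same model.

Second, for one parameter and any positive definite covariance matrix, the least favorable distribution is exactly $(1+\kappa)\chi^2(1)$, with $\kappa$ a function of the covariance matrix only.

Third, heteroskedasticity in an instrumental variables (IV) regression with $k$ instruments can bring $\kappa$ arbitrarily close to $2\lfloor k/2\rfloor$ but not beyond it, whereas clustering can make $\kappa$ arbitrarily large.

The last two answers cannot be obtained from first and second order conditions. They use a complete description of the null hypothesis: a point is a global minimizer if and only if the population moment is the image of the recentered Jacobian under a skew-symmetric matrix from a known compact convex set. We deduce this from the theorem on biquadratic forms of Terpstra (1939) and Calder\'on (1973). Moreira et al. (2026) also treat the continuous updating objective function algebraically, for the purpose of minimizing its sample version.

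The second section sets up the model and two running examples. The third section characterizes the null hypothesis, and the fourth section derives the size of the tests. The fifth section evaluates the bounds for the applications in KZ, and the sixth section concludes. The Appendix contains the proofs.

\section{Linear GMM with potential misspecification}

There are $k$ moment equations and $m<k$ parameters. The sample moment is linear,
\[
f_T(\theta)=f_T(\theta^*)+q_T(\theta-\theta^*),
\]
and its population counterpart is $\mu_f(\theta)=\mu_f(\theta^*)+J(\theta-\theta^*)$. With $V_{ff}(\theta)$ the limiting covariance matrix of $\sqrt T(f_T(\theta)-\mu_f(\theta))$, the population version of the objective function of Hansen et al. (1996) is $Q_p(\theta)=\mu_f(\theta)'V_{ff}(\theta)^{-1}\mu_f(\theta)$. We test
\[
\text{H}_0:\ \theta^*\text{ minimizes }Q_p\text{ over }\mathbb R^m .
\]

\paragraph{Assumption 1.}
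\textit{For a positive definite matrix $V$ and an estimator $\hat V\to_p V$,}
\[
\sqrt T\begin{pmatrix}f_T(\theta^*)-\mu_f(\theta^*)\\ \mathrm{vec}(q_T-J)\end{pmatrix}\to_d N(0,V),\qquad
V=\begin{pmatrix}V_{ff}&V_{f\theta}\\ V_{\theta f}&V_{\theta\theta}\end{pmatrix}.
\]

\paragraph{Assumption 2.}
\textit{$\sqrt T\mu_f(\theta^*)\to\bar\mu_f$ and $\sqrt TJ\to\bar J$, with finite but otherwise unrestricted limits.}

\medskip
These are the drifting sequences of Theorem 4 in KZ. Let $V_{\theta_if}$, $i=1,\dots,m$, be the $k\times k$ blocks of $V_{\theta f}$, and let $V_{\theta\theta.f}=V_{\theta\theta}-V_{\theta f}V_{ff}^{-1}V_{f\theta}$. With $f_T=f_T(\theta^*)$ and $\hat D=q_T-(\hat V_{\theta_1f}\hat V_{ff}^{-1}f_T\ \dots\ \hat V_{\theta_mf}\hat V_{ff}^{-1}f_T)$, the KLM statistic is
\[
KLM(\theta^*)=Tf_T'\hat V_{ff}^{-1}\hat D\,(\hat D'\hat V_{ff}^{-1}\hat D)^{-1}\hat D'\hat V_{ff}^{-1}f_T .
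\]
We work with the standardized quantities
\[
\begin{aligned}
C_i&=V_{ff}^{-1/2}V_{\theta_if}V_{ff}^{-1/2},&\qquad
\Sigma&=(I_m\otimes V_{ff}^{-1/2})V_{\theta\theta.f}(I_m\otimes V_{ff}^{-1/2}),\\
\mu&=V_{ff}^{-1/2}\bar\mu_f,&
D&=V_{ff}^{-1/2}\bar J-(C_1\mu\ \dots\ C_m\mu).
\end{aligned}
\]
By the continuous mapping theorem,
\begin{equation}\label{limit}
KLM(\theta^*)\to_d K=x'Y(Y'Y)^{-1}Y'x,\qquad x=\mu+\psi,\quad Y=D+\Psi,
\end{equation}
where $\psi\sim N(0,I_k)$ and $\mathrm{vec}(\Psi)\sim N(0,\Sigma)$ are independent. With normal sample moments and known $V$, this is the finite sample distribution.

For $\delta\in\mathbb R^m$, put $C_\delta=\sum_i\delta_iC_i$ and $\Sigma_\delta=\mathrm{var}(\Psi\delta)$. The standardized sample moment at $\theta^*+\delta$ converges to $(I_k+C_\delta)x+Y\delta$, so $TQ_p(\theta^*+\delta)$ converges to
\begin{equation}\label{Q}
Q(\delta)=[(I_k+C_\delta)\mu+D\delta]'\,[(I_k+C_\delta)(I_k+C_\delta)'+\Sigma_\delta]^{-1}\,[(I_k+C_\delta)\mu+D\delta].
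\end{equation}
Under H$_0$, the pair $(\mu,D)$ therefore belongs to
\[
\mathcal N=\{(\mu,D):Q(\delta)\ge Q(0)\text{ for all }\delta\in\mathbb R^m\}.
\]
Every element of $\mathcal N$ occurs under H$_0$, as is seen by taking $\mu_f(\theta^*)$ and $J$ proportional to $T^{-1/2}$. By the \emph{size} of a test we mean the supremum over $\mathcal N$ of its limiting rejection probability, for the given $V$.

KZ compare the amount of misspecification with a measure of identification strength. In our notation these are
\[
MISS=Q(0)=\mu'\mu,\qquad IS=\min_{|a|=1}\ \lim_{t\to\infty}Q(ta),
\]
where $|\cdot|$ is the Euclidean norm. We call $(\mu,D)\in\mathcal N$ \emph{regular} if zero is the only minimizer of $Q$ and $IS>MISS$. The latter is the condition under which KZ give the pseudo-true value a structural interpretation. We write $U\preceq W$ if $\Pr[U>c]\le\Pr[W>c]$ for all $c$.

\subsection{Running example 1: Linear asset pricing model}

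Here $f_T(\lambda_F)=\bar R-\hat\beta\lambda_F$, with $\bar R$ the average returns, $\hat\beta$ the estimated betas and $\lambda_F$ the risk premia. Under i.i.d.\ errors, $V$ is the Kronecker product of an $(m+1)\times(m+1)$ matrix and a $k\times k$ matrix, see Lemma 1 in KZ. We call any $V$ of this form \emph{homoskedastic}. It implies that $C_i=c_iI_k$ for scalars $c_i$, and that $\Sigma=\Sigma_0\otimes I_k$.

\subsection{Running example 2: Linear IV regression model}

Take $m=1$ and $f_T(\theta)=T^{-1}\sum_tZ_t(y_t-X_t\theta)$, with reduced form
\[
y_t-X_t\theta^*=Z_t'\gamma/\sqrt T+u_t,\qquad -X_t=Z_t'\pi/\sqrt T+v_t .
\]
Let $(Z_t,u_t,v_t)$ be i.i.d.\ with finite fourth moments, and let the errors have mean zero given $Z_t$. Then $V_{\theta f}=E(u_tv_tZ_tZ_t')$, so $C=C_1$ is \emph{symmetric} under any form of heteroskedasticity.

Symmetry is the only restriction. Write a symmetric $C$ as $\sum_{i=1}^kc_ip_ip_i'$ with orthonormal $p_i$, and write $\Sigma=\sum_{i=1}^ks_is_i'$. Draw $(Z_t,u_t,v_t)$ uniformly from the $2k$ triples $(\sqrt{2k}\,p_i,1,c_i)$ and $(\sqrt{2k}\,s_i,0,1)$, and multiply $Z_t$ and $(u_t,v_t)$ by two independent random signs. This gives $V_{ff}=I_k$, $V_{\theta f}=C$ and $V_{\theta\theta.f}=\Sigma$.

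With clustered errors, $C$ need not be symmetric. If each cluster has $k$ observations whose instrument vectors are the columns of $I_k$, then $V$ is proportional to the covariance matrix of the $2k$ errors in a cluster, which is unrestricted.

\section{Misspecification at the pseudo-true value}

Let $m=1$. The first order condition for a minimum of $Q$ at zero is $\mu'D=0$. By Lemma 2d in KZ, the second order condition is
\begin{equation}\label{soc}
D'D-\mu'\Sigma\mu-2\mu'CD\ge0 .
\end{equation}
The variance of the linear part of the score $x'Y$ is $D'D+\mu'\Sigma\mu$. The DRLM statistic estimates both terms, while the KLM statistic omits the second. If $C$ is a multiple of $I_k$, then (\ref{soc}) says that the omitted term is at most as large as the retained one. For other $C$, the cross term prevents such a conclusion, and we need to know when the minimum is global.

For a skew-symmetric $k\times k$ matrix $\Lambda$, define
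\begin{equation}\label{Gamma}
\Gamma(\Lambda)=I_k+\Lambda C+C'\Lambda'-\Lambda\Sigma\Lambda',\qquad
\mathcal L=\{\Lambda=-\Lambda':\ \Gamma(\Lambda)\text{ is positive semi-definite}\}.
\end{equation}
The set $\mathcal L$ is closed and convex, and it contains all sufficiently small skew-symmetric matrices. It is bounded because $\Sigma$ is positive definite.

\paragraph{Theorem 1:}
When $m=1$,
\[
(\mu,D)\in\mathcal N\quad\Longleftrightarrow\quad\mu=\Lambda D\ \text{ for some }\Lambda\in\mathcal L .
\]
If $\Gamma(\Lambda)$ is positive definite and $D\ne0$, then $(\Lambda D,D)$ is regular.

\smallskip
\begin{proof}See the Appendix.\end{proof}

Skew-symmetry gives the first order condition, and $D'\Gamma(\Lambda)D\ge0$ is exactly (\ref{soc}). A global minimum requires $\Gamma(\Lambda)$ to be non-negative in all other directions too. Since $\mathcal L$ depends only on $V$, the misspecification at the pseudo-true value is bounded by a consistently estimable multiple of $|D|$, although neither $\mu$ nor $D$ can be estimated consistently.

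\section{Size of the weak identification robust tests}

Assumptions 1 and 2 are maintained unless stated otherwise.

\subsection{The KLM test with one structural parameter}

\paragraph{Definition 1.}
For $m=1$, the distortion coefficient of $V$ is
\[
\kappa=\kappa(C,\Sigma)=\max_{\Lambda\in\mathcal L}\lambda_{\max}(\Lambda\Sigma\Lambda')>0 .
\]

Since $\Lambda\Sigma\Lambda'=\Lambda'\Sigma\Lambda$, Theorem 1 shows that $\kappa$ is the largest value of $\mu'\Sigma\mu/D'D$ under H$_0$. It thus governs the worst case under strong identification. The next theorem shows that weak identification never does worse.

\paragraph{Theorem 2:}
When $m=1$, for every $c>0$,
\begin{equation}\label{size}
\sup_{(\mu,D)\in\mathcal N}\Pr[K>c]=\Pr[(1+\kappa)\chi^2(1)>c].
\end{equation}
The supremum is the same when taken over regular points only.

\smallskip
\begin{proof}See the Appendix.\end{proof}

The bound extends beyond the sequences of Assumption 2.

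\paragraph{Proposition 1.}
Let $m=1$, and replace Assumption 2 by $\sqrt T\,|\mu_f(\theta^*)|\,\|\hat V-V\|\to_p0$. Under H$_0$, $\limsup_{T\to\infty}\Pr[KLM(\theta^*)>c]$ is at most the right-hand side of (\ref{size}).

\smallskip
\begin{proof}See the Appendix.\end{proof}

For a $\sqrt T$-consistent $\hat V$, this covers any sequence of Jacobians together with misspecification that vanishes arbitrarily slowly. Some such condition is to be expected, because the estimation error of the weight matrix enters the limit under fixed misspecification, see Hall and Inoue (2003).

\subsection{Homoskedasticity, heteroskedasticity and clustering}

Let $h=\min_{c\in\mathbb R}\|\Sigma^{-1/2}(C-cI_k)\|$, with $\|\cdot\|$ the spectral norm. In the IV model, $h$ measures how much the degree of endogeneity differs across linear combinations of the instruments.

\paragraph{Theorem 3:}
Let $m=1$ and $k\ge2$.

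\noindent\textbf{a.} For all $(C,\Sigma)$, $\kappa\le(h+\sqrt{1+h^2})^2$. If $C$ is a multiple of $I_k$, then $\kappa=1$ for every $\Sigma$.

\noindent\textbf{b.} If $C$ is symmetric, then $\kappa<2\lfloor k/2\rfloor$. The supremum of $\kappa$ over symmetric $C$ and positive definite $\Sigma$ equals $2\lfloor k/2\rfloor$.

\noindent\textbf{c.} If $C$ is unrestricted, the bound in part a is attained for every $h\ge0$, so $\kappa$ is unbounded.

\smallskip
\begin{proof}See the Appendix.\end{proof}

By Section 2.2, part b describes exactly the heteroskedastic IV regressions with independent observations, and part c those with clustering. The worst case in part b rises only at even $k$ because a skew-symmetric matrix has even rank. Table 1 lists the resulting sizes. Its last five entries are suprema over covariance matrices. Part a shows that the size cannot be much above its homoskedastic value when $h$ is small, whatever $k$ is.

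\begin{center}
Table 1: Largest size of the nominal 5\% KLM test, $m=1$.\\[4pt]
\begin{tabular}{lcccccc}\hline
&Homoskedastic&\multicolumn{4}{c}{Heteroskedastic}&Clustered\\
$k$&$\ge2$&2, 3&4, 5&10, 11&24, 25&$\ge2$\\\hline
$\sup\,(1+\kappa)$&2&3&5&11&25&$\infty$\\
Size (\%)&16.6&25.8&38.1&55.5&69.5&100\\\hline
\end{tabular}
\end{center}

\subsection{Multiple structural parameters}

Let $V$ be homoskedastic. A linear reparametrization of $\theta$ makes $\Sigma=I_{km}$ and leaves $K$, $MISS$ and $IS$ unchanged, so we impose this normalization. Then (\ref{Q}) is the Rayleigh quotient of $(\mu\ D)'(\mu\ D)$ at the vector $(1+\sum_ic_i\delta_i,\ \delta')'$. The multiples of these vectors cover all of $\mathbb R^{m+1}$ outside one subspace of dimension $m$, and $IS$ is the minimum of the quotient over that subspace. It follows, as in Proposition 1 of KZ, that
\begin{equation}\label{hom}
\mathcal N=\{(\mu,D):\ \mu'D=0,\ \ \mu'\mu\le\lambda_{\min}(D'D)\}.
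\end{equation}
Put $\tau=\mu'\mu/\lambda_{\min}(D'D)\in[0,1]$, with $\tau=0$ if $\mu=0$. The point $(\mu,D)$ is regular when $\mu'\mu<\lambda_{\min}(D'D)$. Eigenvalue interlacing gives $IS\le\lambda_{\min}(D'D)$, so
\begin{equation}\label{ratio}
\tau\le MISS/IS\qquad\text{whenever }IS>0 .
\end{equation}

\paragraph{Theorem 4:}
When $V$ is homoskedastic, $K\preceq(1+\tau)\chi^2(m)$ for all $k>m\ge1$ and all $(\mu,D)\in\mathcal N$. The bound is sharp for each $\tau\in[0,1]$. In particular, for every $c>0$,
\[
\sup_{(\mu,D)\in\mathcal N}\Pr[K>c]=\Pr[2\chi^2(m)>c],
\]
and the supremum is the same when taken over regular points only.

\smallskip
\begin{proof}See the Appendix.\end{proof}

The size of the nominal 5\% test is 16.6\%, 22.4\% and 27.2\% for $m=1,2,3$. Figure 2 in KZ simulates the case $m=1$ at stationary points of the objective function. By Theorem 4, rejection probabilities above 16.6\% can occur in that design only where the hypothesized value is the maximizer.

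\paragraph{Corollary 1.}
Let $cv_{\chi^2(m)}(\alpha)$ be the $1-\alpha$ quantile of $\chi^2(m)$. The KLM test has size exactly $\alpha$ with critical value
\begin{itemize}
\item $2\,cv_{\chi^2(m)}(\alpha)$, when $V$ is homoskedastic;
\item $(1+\hat\kappa)\,cv_{\chi^2(1)}(\alpha)$, when $m=1$ and $\hat\kappa$ is the distortion coefficient of $\hat V$.
\end{itemize}

\begin{proof}See the Appendix.\end{proof}

The closed-form bounds in Theorem 3 can replace $\hat\kappa$ at the cost of some conservativeness. These critical values are derived analytically, whereas the proof of the $\chi^2$ bound for the DRLM statistic in KZ relies in part on numerical evaluation. They do carry a price that the DRLM test avoids. Under correct specification and strong identification, they widen the interval around the estimator by the factor $\sqrt{1+\kappa}$.

For $m>1$ and general $V$ we have not determined the exact size, but Theorem 1 still bounds it away from one. Let $\bar\kappa=\sup_{|a|=1}\kappa(C_a,\Sigma_a)$. By Theorem 3, $\bar\kappa$ is finite, and it is at most $2\lfloor k/2\rfloor$ if all $C_i$ are symmetric.

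\paragraph{Proposition 2.}
For all $(\mu,D)\in\mathcal N$, $K\preceq(1+\bar\kappa)\chi^2(km)$. If $D$ has rank $m$ and $(\mu,D)$ is multiplied by $\rho\to\infty$, the limiting distribution of $K$ is dominated by $(1+\bar\kappa)\chi^2(m)$.

\smallskip
\begin{proof}See the Appendix.\end{proof}

\subsection{The AR and conditional LR tests}

In the normalized homoskedastic model, the limits of the AR and LR statistics are $AR=x'x$ and $LR=x'x-\lambda_{\min}[(x\ Y)'(x\ Y)]$. Their critical values are their $1-\alpha$ quantiles given $Y$, computed for $\mu=0$.

\paragraph{Proposition 3.}
When $V$ is homoskedastic, the AR and conditional LR tests have size one for every $\alpha\in(0,1)$, also over regular points only.

\smallskip
\begin{proof}See the Appendix.\end{proof}

The LR test gains power over the KLM test under correct specification by also using the part of $x$ that is orthogonal to $Y$. That part is large under misspecification, and this costs the LR test the protection given by Theorem 4.

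\section{Applications}

By (\ref{ratio}), a bound on $MISS/IS$ gives a bound on the rejection probability of the KLM test in the homoskedastic model. The comparison that KZ use to judge structural interpretability thus also indicates the reliability of the KLM test. Table 2 evaluates $\Pr[(1+MISS/IS)\chi^2(m)>cv_{\chi^2(m)}(0.05)]$ at the $J$-statistics and rank statistics reported in Section 6 of KZ. The entries are illustrations, since these statistics do not estimate $MISS$ and $IS$ consistently under weak identification. The last column needs no estimate.

\begin{center}
Table 2: Bounds on the rejection probability (\%) of the nominal 5\% KLM test.\\[4pt]
\begin{tabular}{lccccc}\hline
&$m$&$J$-statistic&Rank statistic&At the sample ratio&At any ratio\\\hline
Return on education&1&2.99&21.03&6.7&16.6\\
Leverage factor&1&28.42&31.97&15.4&16.6\\
Market and capital ratio&2&35.32&35.88&22.1&22.4\\
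Market and SMB&2&59.34&128.35&12.9&22.4\\\hline
\end{tabular}
\end{center}

\section{Conclusions}

In linear GMM, the hypothesis that a value minimizes the continuous updating objective function limits the misspecification enough to keep the size of the KLM test below one. With one parameter and homoskedasticity, a reported 95\% KLM confidence set is an 83.4\% confidence set for the pseudo-true value, and doubling the critical value restores 95\%. The AR and conditional LR tests offer no such guarantee. Heteroskedasticity weakens the guarantee by an amount limited by the number of instruments, and clustering can remove it. The exact size with several parameters and a general covariance matrix remains open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T.W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \textit{Annals of Mathematical Statistics} 20, 46--63.
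\item Calder\'on, A.P. (1973). A note on biquadratic forms. \textit{Linear Algebra and its Applications} 7, 175--177.
\item Ding, R. and L. Yap (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.
\item Geary, R.C. (1930). The frequency distribution of the quotient of two normal variates. \textit{Journal of the Royal Statistical Society} 93, 442--446.
\item Guggenberger, P. (2012). On the asymptotic size distortion of tests when instruments locally violate the exogeneity assumption. \textit{Econometric Theory} 28, 387--421.
\item Hall, A.R. and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \textit{Journal of Econometrics} 114, 361--394.
\item Hansen, L.P., J. Heaton and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. \textit{Journal of Business and Economic Statistics} 14, 262--280.
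\item Kazhdan, D., B. Kostant and S. Sternberg (1978). Hamiltonian group actions and dynamical systems of Calogero type. \textit{Communications on Pure and Applied Mathematics} 31, 481--507.
\item Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \textit{Econometrica} 70, 1781--1803.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \textit{Econometrica} 73, 1103--1123.
\item Kleibergen, F. and Z. Zhan (2025). Double robust inference for continuous updating GMM. \textit{Quantitative Economics} 16, 295--327.
\item Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. \textit{Econometrica} 71, 1027--1048.
\item Moreira, M.J., W.K. Newey and M. Sharifvaghefi (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.
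\item Stock, J.H. and J.H. Wright (2000). GMM with weak identification. \textit{Econometrica} 68, 1055--1096.
\item Terpstra, F.J. (1939). Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung. \textit{Mathematische Annalen} 116, 166--180.
\item Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.
\end{list}

\appendix
\section{Appendix: Lemmas and Proofs}

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $e_i$ is the $i$-th column of $I_k$, and
\[
\zeta^2=\mu'Y(Y'Y)^{-1}Y'\mu .
\]

\subsection{Lemmas}

\paragraph{Lemma 1.}
Fix $c>0$, and let $H_n(\lambda)$ be the probability that a non-central $\chi^2(n)$ variable with non-centrality $\lambda$ exceeds $c$. Then $\Pr[K>c]=EH_m(\zeta^2)$. If $U\ge0$ and $U\preceq b\chi^2(n)$, with $b\ge0$ and $n\ge m$, then
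\[
EH_m(U)\le\Pr[(1+b)\chi^2(n)>c].
\]
Equality holds if $n=m$ and $U\sim b\chi^2(m)$.

\paragraph{Proof:}
The matrix $Y$ has rank $m$ almost surely. Given $Y$, the variable $K$ is non-central $\chi^2(m)$ with non-centrality $\zeta^2$; Vestre (2026) uses the same representation for $m=1$. The function $H_n(\lambda)$ is continuous and increasing in $\lambda$, and increasing in $n$. With independent $\xi_1,\xi_2\sim N(0,I_n)$,
\[
EH_m(U)\le EH_n(b|\xi_2|^2)=\Pr[|\xi_1+\sqrt b\,\xi_2|^2>c]=\Pr[(1+b)\chi^2(n)>c].
\]

\paragraph{Lemma 2.}
Let $g(a,w)$ be a quadratic form on $\mathbb R^k\times\mathbb R^k$ that is non-negative whenever $a$ and $w$ are linearly dependent. There is a skew-symmetric $\Lambda$ such that $g(a,w)+2a'\Lambda w\ge0$ for all $(a,w)$.

\paragraph{Proof:}
This is a known consequence of the following theorem of Terpstra (1939) and Calder\'on (1973): a non-negative real polynomial in $(s,v)\in\mathbb R^2\times\mathbb R^k$ that is homogeneous of degree two in $s$ and homogeneous of degree two in $v$ is a sum of squares of bilinear forms.

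Apply the theorem to $g(s_1v,s_2v)$. Every bilinear form in $(s,v)$ is a linear form in $(s_1v,s_2v)$. Hence there are linear forms $\ell_j$ such that $r=\sum_j\ell_j^2-g$ vanishes on all linearly dependent pairs. From $r(a,0)=r(0,w)=0$ we get $r(a,w)=2a'\Lambda w$ for some matrix $\Lambda$. From $r(a,a)=0$ we get $\Lambda=-\Lambda'$.

\paragraph{Lemma 3.}
Let $G$ be an $m\times m$ matrix of independent normal variables with unit variances and non-singular mean $D_1$. Let $\eta\sim N(0,I_m)$ be independent of $G$, and put $w=(G')^{-1}\eta$. Then
\[
\lambda_{\min}(D_1'D_1)\,\frac{w'w}{1+w'w}\preceq\chi^2(m).
\]

\paragraph{Proof:}
The map $u(w)=w/\sqrt{1+w'w}$ is a diffeomorphism from $\mathbb R^m$ onto the open unit ball. For $m=1$ it is, up to scale, the transformation of a normal ratio in Geary (1930). Let $\dot u(w)$ be its Jacobian matrix, and let $g_j$ and $d_j$ be the columns of $G$ and $D_1$.

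Conditioning on $G$ gives the density of $w$:
\[
p(w)=E\Big[|\det G|\prod_{j=1}^m\phi(g_j'w)\Big]\ge\Big|E\det\big(g_1\phi(g_1'w)\ \dots\ g_m\phi(g_m'w)\big)\Big| .
\]
The columns of the last matrix are independent and the determinant is multilinear, so the expectation can be taken column by column. Differentiating the identity $E\Phi(g_j'w)=\Phi(d_j'u(w))$ with respect to $w$ gives
\[
E[g_j\phi(g_j'w)]=\phi(d_j'u(w))\,\dot u(w)'d_j .
\]
Therefore
\[
p(w)\ge|\det\dot u(w)|\,|\det D_1|\prod_{j=1}^m\phi(d_j'u(w)).
\]
On the open unit ball, the density of $u=u(w)$ is thus at least $|\det D_1|\prod_j\phi(d_j'u)$. This is the density of $(D_1')^{-1}\xi$ with $\xi\sim N(0,I_m)$. For $0\le t<1$,
\[
\Pr[u'u\le t]\ge\Pr[|(D_1')^{-1}\xi|^2\le t]\ge\Pr[\xi'\xi\le t\,\lambda_{\min}(D_1'D_1)].
\]
For $t\ge1$ the left-hand side equals one, so the inequality holds for all $t$.

\subsection{Proof of Theorem 1}

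For $z=(a,b)\in\mathbb R^k\times\mathbb R^k$, let $\|z\|_*^2=a'a+b'\Sigma^{-1}b$, with inner product $\langle\cdot,\cdot\rangle$. Put $M=(\mu,D)$. By the formula for restricted generalized least squares,
\[
Q(\delta)=\min\{\|M-z\|_*^2:\ a+\delta(b+Ca)=0\},\qquad
IS=\min\{\|M-z\|_*^2:\ b+Ca=0\}.
\]
The union of all these subspaces is
\[
\mathcal R=\{z:\ a\text{ and }b+Ca\text{ are linearly dependent}\}.
\]
Since $Q(0)=\mu'\mu$ and $IS=\lim_{\delta\to\infty}Q(\delta)$,
\begin{equation}\label{dist}
(\mu,D)\in\mathcal N\quad\Longleftrightarrow\quad\|M-z\|_*^2\ge\mu'\mu\ \text{ for all }z\in\mathcal R .
\end{equation}

\noindent\textbf{Sufficiency.}
Let $\mu=\Lambda D$ with $\Lambda\in\mathcal L$. Take $z\in\mathcal R$ and put $\varepsilon=b-D$. Skew-symmetry gives $a'\Lambda(b+Ca)=0$, that is, $-a'\mu=a'\Lambda\varepsilon+a'\Lambda Ca$. Hence
\[
\begin{aligned}
\|M-z\|_*^2-\mu'\mu&=a'a+2a'\Lambda Ca+2a'\Lambda\varepsilon+\varepsilon'\Sigma^{-1}\varepsilon\\
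&=a'\Gamma(\Lambda)a+(\varepsilon+\Sigma\Lambda'a)'\Sigma^{-1}(\varepsilon+\Sigma\Lambda'a)\ \ge\ 0 .
\end{aligned}
\]
If $\Gamma(\Lambda)$ is positive definite, equality holds only at $z=(0,D)$. For $D\neq0$, this point lies in the subspace for $\delta=0$ and in none of the others, including the one for $IS$. So $(\mu,D)$ is regular.

\smallskip
\noindent\textbf{Necessity.}
Let $(\mu,D)\in\mathcal N$ and $\omega=D'\Sigma^{-1}D$. The set $\mathcal R$ is closed under scalar multiplication. So (\ref{dist}) gives $\omega-2t\langle M,z\rangle+t^2\|z\|_*^2\ge0$ for all real $t$ and all $z\in\mathcal R$, and therefore
\[
\langle M,z\rangle^2\le\omega\|z\|_*^2\qquad\text{for all }z\in\mathcal R .
\]
If $D=0$, the choice $z=(\mu,-C\mu)$ shows that $\mu=0$, and we take $\Lambda=0$.

If $D\ne0$, apply Lemma 2 in the coordinates $(a,w)=(a,b+Ca)$. It yields a skew-symmetric $\Lambda$ such that
\[
F(z)=\|z\|_*^2-\langle M,z\rangle^2/\omega+2a'\Lambda(b+Ca)\ge0\qquad\text{for all }z .
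\]
At $z=(0,D)$ we have $F=0$, so the gradient of $F$ vanishes there. Its component with respect to $a$ is $-2\mu+2\Lambda D$, so $\mu=\Lambda D$. Finally, for any $a$ and $z=(a,-\Sigma\Lambda'a)$,
\[
a'\Gamma(\Lambda)a=\|z\|_*^2+2a'\Lambda(b+Ca)\ge F(z)\ge0 .
\]
Hence $\Lambda\in\mathcal L$.

\subsection{Proof of Theorem 2}

\textbf{Upper bound.}
By Theorem 1, $\mu=\Lambda D$ with $\Lambda\in\mathcal L$. Write $Y=D+\Sigma^{1/2}\eta$ with $\eta\sim N(0,I_k)$. Since $Y'\Lambda Y=0$,
\begin{equation}\label{key}
|\mu'Y|=|Y'\Lambda(Y-\Sigma^{1/2}\eta)|=|Y'\Lambda\Sigma^{1/2}\eta|\le\sqrt\kappa\,|Y|\,|\eta| .
\end{equation}
For $t>0$, consider the two sets $A_\pm=\{\eta:\pm\mu'Y-t|Y|>0\}$. Each is convex, because its defining function is concave in $\eta$. By (\ref{key}), neither meets the ball $|\eta|\le t/\sqrt\kappa$. By the separating hyperplane theorem, each lies in a half-space $\{n'\eta\ge t/\sqrt\kappa\}$ with $|n|=1$. Thus
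\[
\Pr[\zeta^2>t^2]=\Pr[\eta\in A_+\cup A_-]\le2\Phi(-t/\sqrt\kappa).
\]
So $\zeta^2\preceq\kappa\chi^2(1)$, and Lemma 1 gives the upper bound.

\smallskip
\noindent\textbf{Sharpness.}
For $\Lambda\in\mathcal L$ and $0<s<1$, the matrix
\begin{equation}\label{slater}
\Gamma(s\Lambda)=(1-s)I_k+s\Gamma(\Lambda)+s(1-s)\Lambda\Sigma\Lambda'
\end{equation}
is positive definite. Let $\Lambda$ attain $\kappa$, and let $d$ be a unit vector with $d'\Lambda'\Sigma\Lambda d=\kappa$. By Theorem 1, the point $D=\rho d$, $\mu=s\rho\Lambda d$ is regular for every $\rho>0$. As $\rho\to\infty$,
\[
\zeta^2=\frac{s^2\rho^2(d'\Lambda'\Psi)^2}{|\rho d+\Psi|^2}\to s^2(d'\Lambda'\Psi)^2\sim s^2\kappa\chi^2(1).
\]
By Lemma 1 and bounded convergence, $\Pr[K>c]\to\Pr[(1+s^2\kappa)\chi^2(1)>c]$. Now let $s\uparrow1$.

\subsection{Proof of Proposition 1}

Normalize $V_{ff}=I_k$, and put $\mu_T=\sqrt T\mu_f(\theta^*)$ and $D_T=\sqrt TJ-C\mu_T$. Under H$_0$, $(\mu_T,D_T)\in\mathcal N$, so $\mu_T=\Lambda_TD_T$ with $\Lambda_T\in\mathcal L$. Every subsequence has a further subsequence on which $\Lambda_T\to\Lambda\in\mathcal L$ and one of two cases holds: $D_T$ converges, or $|D_T|\to\infty$ and $D_T/|D_T|\to d$. In the first case Assumption 2 holds and Theorem 2 applies.

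In the second case, the condition $|\mu_T|\,\|\hat V-V\|\to_p0$ gives
\[
\big(\sqrt T\hat V_{ff}^{-1}f_T-\mu_T,\ \ \sqrt T\hat D-D_T\big)\to_d(\psi,\Psi).
\]
Using $\mu_T'D_T=0$,
\[
Tf_T'\hat V_{ff}^{-1}\hat D/|D_T|\to_d d'\psi+d'\Lambda'\Psi,\qquad
T\hat D'\hat V_{ff}^{-1}\hat D/|D_T|^2\to_p1 .
\]
Hence $KLM(\theta^*)\to_d(1+d'\Lambda'\Sigma\Lambda d)\chi^2(1)$, and $d'\Lambda'\Sigma\Lambda d\le\kappa$.

\subsection{Proof of Theorem 3}

Let $E_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

\smallskip
\noindent\textbf{a.}
Because $\Lambda+\Lambda'=0$, replacing $C$ by $C-cI_k$ does not change $\Gamma(\Lambda)$. Let $c$ attain the minimum that defines $h$. Take $\Lambda\in\mathcal L$, and let $v$ be a unit eigenvector of $\Lambda\Sigma\Lambda'$ for its largest eigenvalue $\lambda$. Then
\[
0\le v'\Gamma(\Lambda)v=1+2(\Sigma^{1/2}\Lambda'v)'\,\Sigma^{-1/2}(C-cI_k)v-\lambda\le1+2h\sqrt\lambda-\lambda,
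\]
so $\sqrt\lambda\le h+\sqrt{1+h^2}$. If $C=cI_k$, then $\Gamma(\Lambda)=I_k-\Lambda\Sigma\Lambda'$. Scaling any non-zero skew-symmetric matrix then shows that $\kappa=1$.

\smallskip
\noindent\textbf{b.}
Let $\Lambda\ne0$ attain $\kappa$. Its rank $r$ is even, so $2\le r\le2\lfloor k/2\rfloor$. Let $P$ be the orthogonal projection on its column space, so that $P\Lambda=\Lambda$. For symmetric $C$ we have $\mathrm{tr}(\Lambda C)=0$, and therefore
\[
0\le\mathrm{tr}[P\,\Gamma(\Lambda)P]=r+2\,\mathrm{tr}(\Lambda C)-\mathrm{tr}(\Lambda\Sigma\Lambda')=r-\mathrm{tr}(\Lambda\Sigma\Lambda').
\]
The matrix $\Lambda\Sigma\Lambda'$ has $r\ge2$ positive eigenvalues whose sum is at most $r$. Hence $\kappa<r$.

For sharpness, first let $k$ be even. We use the commutator identity of the Calogero-Moser system, see Kazhdan et al. (1978). For distinct $c_1,\dots,c_k$, let $C=\mathrm{diag}(c_1,\dots,c_k)$. Let $\Lambda_0$ have zero diagonal and off-diagonal elements $1/(c_j-c_i)$ in position $(i,j)$. Then $\Lambda_0$ is skew-symmetric and, with $\iota$ the vector of ones,
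\[
\Lambda_0C+C'\Lambda_0'=\Lambda_0C-C\Lambda_0=\iota\iota'-I_k .
\]
Choose $c_{2l-1}=lL$ and $c_{2l}=lL+1$. As $L\to\infty$, $\Lambda_0\to I_{k/2}\otimes E_2$, so we can fix an $L$ for which $\Lambda_0$ is invertible. For $0<s<1$, put
\[
\Lambda=s\Lambda_0,\qquad W=(1-s)I_k+s\iota\iota',\qquad\Sigma=\Lambda^{-1}W(\Lambda')^{-1}.
\]
Then $\Sigma$ is positive definite and $\Gamma(\Lambda)=W-W=0$. So $\kappa\ge\lambda_{\max}(W)=1-s+sk$, which tends to $k$ as $s\uparrow1$.

For odd $k$, use this construction in dimension $k-1$. Extend $C$, $\Lambda$ and $\Sigma$ block-diagonally by the scalars $0$, $0$ and $1$, respectively.

\smallskip
\noindent\textbf{c.}
For $h_0\ge0$, take $\Sigma=I_k$ and $C=\mathrm{diag}(-h_0E_2,0)$. Then $\|C-cI_k\|^2=h_0^2+c^2$, so $h=h_0$. For $\Lambda=\mathrm{diag}(tE_2,0)$,
\[
\Gamma(\Lambda)=\mathrm{diag}\big((1+2ht-t^2)I_2,\ I_{k-2}\big),\qquad\lambda_{\max}(\Lambda\Sigma\Lambda')=t^2 .
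\]
The choice $t=h+\sqrt{1+h^2}$ gives $\Lambda\in\mathcal L$ and attains the bound.

\subsection{Proof of Theorem 4}

If $\mu=0$, then $K\sim\chi^2(m)$. Otherwise (\ref{hom}) implies that $D$ has rank $m$ and is orthogonal to $\mu$. After a rotation of $\mathbb R^k$,
\[
\mu=|\mu|e_1,\qquad D=\begin{pmatrix}0\\ D_1\\ 0\end{pmatrix},\qquad Y=\begin{pmatrix}\eta'\\ G\\ G_2\end{pmatrix},
\]
where the blocks have $1$, $m$ and $k-m-1$ rows. Here $D_1'D_1=D'D$, and $(\eta,G)$ satisfies the conditions of Lemma 3. With $w=(G')^{-1}\eta$,
\[
\zeta^2=\mu'\mu\;\eta'(\eta\eta'+G'G+G_2'G_2)^{-1}\eta\le\mu'\mu\;\eta'(\eta\eta'+G'G)^{-1}\eta=\mu'\mu\,\frac{w'w}{1+w'w}.
\]
Lemma 3 gives $\zeta^2\preceq\tau\chi^2(m)$, and Lemma 1 gives $K\preceq(1+\tau)\chi^2(m)$.

For sharpness, take $\mu=\rho\sqrt\tau\,e_1$ and $D=\rho(e_2\ \dots\ e_{m+1})$. As $\rho\to\infty$, $Y'Y/\rho^2\to I_m$, so $\zeta^2\to\tau\eta'\eta\sim\tau\chi^2(m)$. By Lemma 1, $\Pr[K>c]\to\Pr[(1+\tau)\chi^2(m)>c]$. These points are regular for $\tau<1$, and letting $\tau\uparrow1$ proves the last claim.

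\subsection{Proof of Corollary 1}

By Theorems 2 and 4 and the continuity of the distribution of $K$, it suffices to show that $\kappa(C,\Sigma)$ is continuous. Let $(C_n,\Sigma_n)\to(C,\Sigma)$, with corresponding sets $\mathcal L_n$ and coefficients $\kappa_n$. By Theorem 3a the sets $\mathcal L_n$ are uniformly bounded. Any limit of points $\Lambda_n\in\mathcal L_n$ lies in $\mathcal L$, so $\limsup\kappa_n\le\kappa$. Conversely, for $\Lambda\in\mathcal L$ and $0<s<1$, (\ref{slater}) shows that $s\Lambda\in\mathcal L_n$ for large $n$. So $\liminf\kappa_n\ge s^2\kappa$ for all such $s$.

\subsection{Proof of Proposition 2}

For a unit vector $a\in\mathbb R^m$, the function $t\mapsto Q(ta)$ is the objective function of a model with one parameter, described by $(\mu,Da,C_a,\Sigma_a)$. By Theorem 1, $\mu=\Lambda_aDa$ for a skew-symmetric $\Lambda_a$ with $\lambda_{\max}(\Lambda_a\Sigma_a\Lambda_a')\le\bar\kappa$. As in (\ref{key}),
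\[
\frac{(\mu'Ya)^2}{|Ya|^2}\le\bar\kappa\,(\Psi a)'\Sigma_a^{-1}(\Psi a)\le\bar\kappa\,\mathrm{vec}(\Psi)'\Sigma^{-1}\mathrm{vec}(\Psi).
\]
The maximum of the left-hand side over $a$ is $\zeta^2$. So $\zeta^2\preceq\bar\kappa\chi^2(km)$, and Lemma 1 gives the first claim.

Skew-symmetry of the $\Lambda_a$ gives $\mu'D=0$. At $(\rho\mu,\rho D)$ we therefore have $\zeta^2\to\mu'\Psi(D'D)^{-1}\Psi'\mu$ as $\rho\to\infty$. The vector $\Psi'\mu$ is normal with mean zero, and for every unit vector $a$,
\[
\mathrm{var}(a'\Psi'\mu)=\mu'\Sigma_a\mu\le\bar\kappa\,a'D'Da .
\]
The limit of $\zeta^2$ is thus dominated by $\bar\kappa\chi^2(m)$, and Lemma 1 gives the second claim.

\subsection{Proof of Proposition 3}

Since $LR\le AR$, both critical values are at most $cv_{\chi^2(k)}(\alpha)$. It suffices to find regular points along which $LR\to\infty$ almost surely.

Take $\mu=\rho e_1$ and $D=(\rho+1)(e_2\ \dots\ e_{m+1})$, which is regular. Let $y$ be the first column of $Y$ and $S=(x\ y)'(x\ y)$. By interlacing, $LR\ge S_{11}-\lambda_{\min}(S)$. As $\rho\to\infty$,
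\[
\frac{S-\rho^2I_2}{\rho}\to B=\begin{pmatrix}2\psi_1&\psi_2+\Psi_{11}\\ \psi_2+\Psi_{11}&2+2\Psi_{21}\end{pmatrix}.
\]
The off-diagonal element of $B$ is non-zero almost surely. Hence $\liminf_{\rho\to\infty}LR/\rho\ge B_{11}-\lambda_{\min}(B)>0$ almost surely.

\end{document}
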